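# A Sharp Rank Threshold for Black-Box Nuclear Norm Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgradient methods for nuclear norm regularization are often made affordable by capping the rank of their iterates. We determine how large the cap must be when the loss is a black-box convex $G$-Lipschitz function. Suppose that the regularization parameter is $\lambda$, that some minimizer has rank at most $s$ and Frobenius norm at most $\Delta$, and that the loss can be queried only at matrices of rank at most $r\ge s$. For accuracy $\epsilon$, the critical rank is
$$r^*=\Big(\frac{G}{\lambda+2\epsilon/(\sqrt s\,\Delta)}\Big)^2 .$$
Fix $\delta\in(0,1)$. If $r\ge(1+\delta)r^*$, then $O(G^2\Delta^2/\epsilon^2)$ queries suffice. If $r\le(1-\delta)r^*$, with $r^*$ large and both dimensions at least $2r^*$, then every randomized algorithm needs $(2+\lambda\sqrt s\Delta/\epsilon)^{\Omega(sr^*)}$ queries. This holds even if the minimizer is unique and the output may have any rank. An algorithm with rank-$s$ queries matches the order of the exponent, with a prefactor linear in the larger dimension.

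## 1. Introduction

This paper concerns the limits of low-rank methods for the problem
$$\min_{X\in\mathbb R^{m\times n}}F(X),\qquad F(X)=f(X)+\lambda\|X\|_*, \tag{1}$$
where $m\ge n$, $\lambda\ge0$, and $f$ is convex and Lipschitz but possibly nonsmooth. Avron et al. (2012) solve (1) by stochastic subgradient descent (SSGD), reading $k$ columns of a subgradient in each step. They prove convergence in $O(n/(k\epsilon^2))$ steps, but the iterates may reach full rank. Their practical variant therefore truncates each iterate to rank $r$. This leaves the optimum unchanged as soon as $r\ge\operatorname{rank}(X_{\rm opt})$, and their experiments suggest that the iteration count is unchanged too. We ask whether such a guarantee can hold, for their method or for any other that examines $f$ only at matrices of rank $r$.

Earlier work on rank caps falls into three groups. The first gives convergence guarantees under additional assumptions, such as smoothness (Shalev-Shwartz et al., 2011), or a spectral gap at the optimum together with a warm start (Garber, 2019; 2020; Garber & Kaplan, 2022). Garber & Kaplan also show that a projected subgradient step can raise the rank arbitrarily close to a rank-one optimum. The second group finds sharp rank thresholds for the absence of spurious critical points in factorized formulations, for smooth losses with restricted strong convexity (Ouyang et al., 2025; McRae & Zhang, 2026). Such points obstruct local search, but do not by themselves obstruct other algorithms. The third group proves polynomial lower bounds. The classical Frank-Wolfe bounds use an optimum of high rank (Jaggi, 2013), while Garber (2026) restricts access to the feasible set and leaves access to $f$ free. To our knowledge, no earlier result bounds the cost of restricting the rank of the query points in (1) when the optimum itself has low rank.

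Let $G,\Delta,s,r^*$ be as in the abstract, let $L=2+\lambda\sqrt s\Delta/\epsilon$, and fix $\delta\in(0,1)$. We prove the following.

- If $s\le r\le(1-\delta)r^*$, $n\ge2r^*$, and $r^*$ is large enough in terms of $\delta$, then every randomized algorithm needs $L^{\Omega(sr^*)}$ queries of rank $r$. For a unique rank-one optimum and $\lambda\le\epsilon/\Delta$, this is $\exp(\Omega(G^2\Delta^2/\epsilon^2))$.
- If $r\ge(1+\delta)r^*$, a variant of SSGD needs only $O(G^2\Delta^2/\epsilon^2)$ subgradients, or $n/k$ times as many probes of $k$ columns. The threshold is therefore sharp, including its leading constant.
- If $r^*\ge1$, then $m\,L^{O(sr^*)}$ queries of rank $s$ suffice. So in the range of the lower bound, spare rank improves the exponent by at most a constant factor.
- With all other parameters fixed, $O(\log(1/\epsilon))$ queries of rank $r\ge s$ suffice if and only if $r=n$ or $\lambda^2(r+1)\ge G^2$. This criterion does not involve $s$.

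These results count queries for general convex losses. Our algorithms are not designed to save memory, and the lower bound does not apply to entrywise losses (see Section 5).

### 1.1. Preliminaries

We write $\langle\cdot,\cdot\rangle$ for the trace inner product and $\|\cdot\|_{\rm F}$, $\|\cdot\|_*$, $\|\cdot\|_2$ for the Frobenius, nuclear and spectral norms. Throughout, $1\le s\le r\le n$. An *instance* is a function $f$ with two properties:

1. $f$ is convex and $G$-Lipschitz on $\mathbb R^{m\times n}$ in the Frobenius norm.
2. $F$ has a minimizer $X_{\rm opt}$ with $\operatorname{rank}(X_{\rm opt})\le s$ and $\|X_{\rm opt}\|_{\rm F}\le\Delta$.

We set $\tau=\sqrt s\,\Delta$, so that $\|X_{\rm opt}\|_*\le\tau$ and
$$r^*=\frac{G^2}{(\lambda+2\epsilon/\tau)^2},\qquad L=2+\frac{\lambda\tau}{\epsilon}.$$

**Definition 1** (Rank-$r$ Algorithm)**.** *A rank-$r$ algorithm adaptively chooses matrices $X$ of rank at most $r$, and receives $f(X)$ and a subgradient $\nabla f(X)$. It knows all parameters, may use randomness and unlimited computation, and outputs a matrix $\widehat X$ of any rank. Let $T_r(\epsilon)$ be the least query budget with which such an algorithm achieves $F(\widehat X)\le F(X_{\rm opt})+\epsilon$ with probability at least $2/3$, for every instance and every valid choice of subgradients.*

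Our lower bounds hold for every *local* oracle (Nemirovski & Yudin, 1983). Such an oracle gives the same answer at $X$ for any two functions that agree on a neighborhood of $X$. It may, for example, return the entire subdifferential.

## 2. Subgradient Descent with Low-Rank Queries

### 2.1. The Error Floor

**Definition 2** (Error Floor)**.** *Let $n_0$ be the largest integer $N\le n$ with $\lambda^2N<G^2$. Call an integer $N$* admissible *if $r<N\le n_0$. For such $N$, put $d=N-r$ and*
$$\mu_N=\sqrt{\frac{G^2-\lambda^2r}{d}}>\lambda,\qquad \gamma_N=\frac{\tau(\mu_N-\lambda)d}{N}.$$
*The* error floor *$\epsilon_r$ is the largest $\gamma_N$, or $0$ if no $N$ is admissible.*

Up to integer rounding, the floor has a closed form.

**Lemma 2.1.** *We have $\epsilon_r\le\frac\tau2\max\{G/\sqrt r-\lambda,0\}$. Suppose further that $\rho=\lambda\sqrt r/G<1$, $n\ge2r$, and $x_*=r(1-\rho)/(1+\rho)\ge1$. Then $N=r+\lfloor x_*\rfloor$ is admissible and*
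$$\gamma_N\ge\Big(1-\frac1{x_*}\Big)\frac\tau2\Big(\frac G{\sqrt r}-\lambda\Big).$$

*Proof.* If $\rho\ge1$, no $N$ is admissible. Otherwise let $\varphi(x)=\sqrt{(1-\rho^2)rx}-\rho x$, so that $\gamma_N=\frac{\tau G}{\sqrt r}\cdot\frac{\varphi(d)}{r+d}$. The identity
$$(1-\rho)(r+x)-2\varphi(x)=\Big(\sqrt{(1-\rho)r}-\sqrt{(1+\rho)x}\Big)^2$$
gives $\varphi(x)/(r+x)\le(1-\rho)/2$, with equality at $x_*$. This proves the first claim.

For $d=\lfloor x_*\rfloor$ we have $N\le2r/(1+\rho)\le n$ and $\lambda^2N\le2\rho^2G^2/(1+\rho)<G^2$, so $N$ is admissible. Since $\varphi$ is concave and $\varphi(0)=0$, we have $\varphi(d)\ge(d/x_*)\varphi(x_*)$. Together with $x_*-1\le d\le x_*$, this proves the second claim. ☐

The floor bounds the price of replacing an arbitrary matrix by one of rank $r$. For $\lambda=0$, the next lemma is essentially the known $\ell_1/(2\sqrt r)$ bound on the $\ell_2$ tail of a vector (Foucart & Rauhut, 2013, Theorem 2.5).

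**Lemma 2.2.** *From the SVD of any $M$ one can compute a matrix $X=\mathrm{Round}(M)$ of rank at most $r$ such that, for all $X'$ and all $g\in\partial f(X)$,*
$$F(X)-F(X')\le\langle g,M-X'\rangle+\lambda\|M\|_*-\lambda\|X'\|_*+\frac{\epsilon_r}{\tau}\|M\|_* . \tag{2}$$

*Proof.* Let $M=\sum_i\sigma_i\mathbf u_i\mathbf v_i^\top$ with $\sigma_1\ge\dots\ge\sigma_n\ge\sigma_{n+1}=0$. Put $J_N=\sum_{i\le N}\mathbf u_i\mathbf v_i^\top$ and $a_N=\sigma_N-\sigma_{N+1}$. Then $M=\sum_Na_NJ_N$ and $\|M\|_*=\sum_NNa_N$. Define
$$J_N'=\begin{cases}J_N&\text{if }N\le r,\\(1-\lambda/\mu_N)J_r&\text{if $N$ is admissible},\\0&\text{otherwise.}\end{cases}$$
We claim that
$$G\|J_N'-J_N\|_{\rm F}+\lambda\|J_N'\|_*-\lambda N\le N\epsilon_r/\tau .$$
In the first case the left side is $0$, and in the third it is $G\sqrt N-\lambda N\le0$. In the second, $\|J_N'-J_N\|_{\rm F}^2=r\lambda^2/\mu_N^2+d=G^2/\mu_N^2$. The left side is then $(G^2-\lambda^2r)/\mu_N-\lambda d=N\gamma_N/\tau$.

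The matrix $X=\sum_Na_NJ_N'$ has rank at most $r$. By the triangle inequality,
$$G\|X-M\|_{\rm F}+\lambda\|X\|_*\le(\lambda+\epsilon_r/\tau)\|M\|_* .$$
Combining this with $f(X)-f(X')\le\langle g,M-X'\rangle+G\|X-M\|_{\rm F}$ gives (2). ☐

### 2.2. Rounded SSGD Algorithm

We round only the query point, and apply the update to an unrounded matrix. This device is familiar from network pruning (Lin et al., 2020). The column probing is that of Avron et al. (2012), here without replacement. The update and its analysis follow Duchi et al. (2010).

**Algorithm 1** Rounded-SSGD

**Input:** $f$, $\lambda$, $T$, $k$, and step size $\eta$

Initialize $M^{(0)}=0$. For $t=0,\dots,T-1$:

1. Set $X^{(t)}\leftarrow\mathrm{Round}(M^{(t)})$.
2. Form $Y$ from $k$ distinct, uniformly random columns of $\sqrt{n/k}\,I_n$.
3. Set $g^{(t)}\leftarrow\nabla f(X^{(t)})YY^\top$.
4. Set $M^{(t+1)}\leftarrow\operatorname{argmin}_{\|M\|_*\le\tau}\big\{\langle g^{(t)},M\rangle+\lambda\|M\|_*+\frac1{2\eta}\|M-M^{(t)}\|_{\rm F}^2\big\}$.

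**Theorem 2.3.** *With $\eta=\frac\Delta G\sqrt{k/(nT)}$, Algorithm Rounded-SSGD satisfies*
$$\frac1T\sum_{t<T}\mathbb E F(X^{(t)})-F(X_{\rm opt})\le\epsilon_r+G\Delta\sqrt{\frac n{kT}} .$$

*Proof.* Let $D_t=\|M^{(t)}-X_{\rm opt}\|_{\rm F}^2$. The objective in step 4 is $1/\eta$-strongly convex, so
$$\langle g^{(t)},M^{(t+1)}-X_{\rm opt}\rangle+\lambda\|M^{(t+1)}\|_*-\lambda\|X_{\rm opt}\|_*\le\frac{D_t-D_{t+1}-\|M^{(t+1)}-M^{(t)}\|_{\rm F}^2}{2\eta}.$$
Add the inequality
$$\langle g^{(t)},M^{(t)}-M^{(t+1)}\rangle\le\frac\eta2\|g^{(t)}\|_{\rm F}^2+\frac1{2\eta}\|M^{(t+1)}-M^{(t)}\|_{\rm F}^2$$
and sum over $t$. Since $M^{(0)}=0$, we obtain
$$\sum_{t<T}\Big(\langle g^{(t)},M^{(t)}-X_{\rm opt}\rangle+\lambda\|M^{(t)}\|_*-\lambda\|X_{\rm opt}\|_*\Big)\le\frac{\Delta^2}{2\eta}+\frac\eta2\sum_{t<T}\|g^{(t)}\|_{\rm F}^2 .$$
Given the past, $g^{(t)}$ has mean $\nabla f(X^{(t)})$ and $\mathbb E\|g^{(t)}\|_{\rm F}^2\le nG^2/k$. Take expectations and apply (2). ☐

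## 3. Lower Bound Below the Floor

Fix an admissible $N$, and write $d=N-r$, $\mu=\mu_N$, $\gamma=\gamma_N$. We identify $N\times N$ matrices with $m\times n$ matrices supported on the top left block. Let $I$ be the identity of that block, and define
$$\operatorname{tr}X=\langle I,X\rangle,\qquad X^\circ=X-\frac{\operatorname{tr}X}NI,\qquad\mathcal Q=\{Q:0\preceq Q\preceq I,\ \operatorname{tr}Q=d\}.$$

The minimizer will be a multiple of a uniformly random rank-$s$ orthogonal projector $P$ on $\mathbb R^N$. Every rank-$r$ query misses at least $d$ directions of $\mathbb R^N$. The oracle will answer with a subgradient that points towards directions neglected by the query. This answer is consistent with almost every $P$, so it reveals almost nothing. Masking a hidden function by a known one is a standard tactic; compare the wall function of Bubeck et al. (2019).

### 3.1. Random Projectors

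The following estimates are of a standard kind.

**Lemma 3.1.** *Let $Q\in\mathcal Q$, $\alpha\in(0,1)$, $\|D\|_{\rm F}\le1$, and $z>0$. Then*
$$\Pr\big[\langle Q,P\rangle\le\alpha sd/N\big]\le(\alpha e^{1-\alpha})^{sd/2},\qquad\Pr\big[|\langle D,P^\circ\rangle|\ge z\big]\le2e^{-Nz^2/32}.$$

*Proof.* Let $\Gamma$ be an $N\times s$ standard Gaussian matrix and $W=\Gamma(\Gamma^\top\Gamma)^{-1/2}$. By rotation invariance, $W$ is independent of $\Gamma^\top\Gamma$, and we may take $P=WW^\top$. Hence $\mathbb E[\Gamma\Gamma^\top\mid W]=W\,\mathbb E[\Gamma^\top\Gamma]\,W^\top=NP$. For symmetric $A\prec I/2$, Jensen's inequality gives
$$\mathbb Ee^{N\langle A,P\rangle}\le\mathbb Ee^{\langle A,\Gamma\Gamma^\top\rangle}=\det(I-2A)^{-s/2}. \tag{3}$$

For the first bound, take $A=-uQ/2$ with $u=1/\alpha-1$. Since $1+ux\ge(1+u)^x$ on $[0,1]$, we have $\det(I+uQ)\ge(1+u)^d$. Markov's inequality bounds the probability by $e^{u\alpha sd/2}(1+u)^{-sd/2}$, which is the claim.

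For the second bound, we may replace $D$ by the symmetric part of its top left block. Write $D=D_1+D_2$, where $D_1$ carries the eigenvalues of modulus greater than $2/z$. Then $|\langle D_1,P^\circ\rangle|\le\|D_1\|_*\le z/2$. Since $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$, inequality (3) yields
$$\mathbb Ee^{N\langle A,P^\circ\rangle}\le e^{2s\|A\|_{\rm F}^2}\qquad\text{whenever }\|A\|_2\le1/4 .$$
Taking $A=\pm zD_2/8$ gives $\Pr[\pm\langle D_2,P^\circ\rangle\ge z/2]\le e^{sz^2/32-Nz^2/16}\le e^{-Nz^2/32}$. ☐

### 3.2. Hiding the Minimizer

The construction has two parameters, $\alpha\in(0,1)$ and $\theta\in(0,1]$. Put
$$c=\alpha\gamma,\qquad X_P=\frac\tau sP,\qquad R=\|X_P^\circ\|_{\rm F}=\Delta\sqrt{1-s/N}.$$
Let $\mathcal Q_P=\{Q\in\mathcal Q:\langle Q,P\rangle\ge\alpha sd/N\}$. This set is nonempty, as it contains $(d/N)I$.

**Definition 3** (Hard Instances)**.** *Define the convex functions*
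$$\begin{aligned}
h_P(X)&=\max_{Q\in\mathcal Q_P}\Big\{c-(\mu-\lambda)\langle Q,X\rangle-\frac{\theta c}{5d}\|Q\|_{\rm F}^2\Big\},\\
p_P(X)&=\frac c{1+3\theta}\Big(1-\frac{\langle X_P^\circ,X^\circ\rangle}{R^2}\Big),\\
q(X)&=\max\Big\{c\Big(\frac{\|X^\circ\|_{\rm F}}R-1\Big),\ \Big(\frac G{\sqrt N}-\lambda\Big)|\operatorname{tr}X-\tau|\Big\}.
\end{aligned}$$
*Let $h$ be defined like $h_P$, with the maximum taken over all of $\mathcal Q$. Set*
$$f_P=-\lambda\operatorname{tr}+\max\{h_P,p_P,q\},\qquad f_0=-\lambda\operatorname{tr}+\max\{h,q\},\qquad F_P=f_P+\lambda\|\cdot\|_* .$$

The function $f_0$ does not depend on $P$, and it is all that the algorithm will see. The pieces $p_P$ and $q$ make the minimizer unique and penalize uninformed outputs of every rank.

**Lemma 3.2.** *The function $f_P$ is an instance. The unique minimizer of $F_P$ is $X_P$, and $F_P(X_P)=0$.*

*Proof.* We check that each piece is $G$-Lipschitz after $-\lambda\operatorname{tr}X$ is added. Note that $G^2=\lambda^2N+(\mu^2-\lambda^2)d$.

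For $h_P$, the bound $\|Q\|_{\rm F}^2\le d$ gives
$$\|\lambda I+(\mu-\lambda)Q\|_{\rm F}^2\le\lambda^2N+2\lambda(\mu-\lambda)d+(\mu-\lambda)^2d=G^2 .$$
The subgradients of $p_P$ and of the first piece of $q$ are orthogonal to $I$ and have norm at most $\gamma/R$. This is small enough, because $d\le N-s$ gives
$$\frac{\gamma^2}{R^2}=(\mu-\lambda)^2d\cdot\frac{sd}{N(N-s)}\le(\mu^2-\lambda^2)d .$$
The second piece of $q$ leads to subgradients of norm at most $(G/\sqrt N)\|I\|_{\rm F}=G$.

The matrix $X_P$ has rank $s$, Frobenius norm $\Delta$, and $\|X_P\|_*=\operatorname{tr}X_P=\tau$. Every $Q\in\mathcal Q_P$ satisfies $(\mu-\lambda)\langle Q,X_P\rangle\ge c$, so $h_P(X_P)\le0$. Also $p_P(X_P)=q(X_P)=0$. Thus $F_P(X_P)=0$.

Finally, $\|X\|_*\ge\operatorname{tr}X$ implies
$$F_P(X)\ge\max\{p_P(X),q(X)\}. \tag{4}$$
If $F_P(X)\le0$, it follows that $\operatorname{tr}X=\tau$, $\|X^\circ\|_{\rm F}\le R$, and $\langle X_P^\circ,X^\circ\rangle\ge R^2$. By Cauchy–Schwarz, $X^\circ=X_P^\circ$, and hence $X=X_P$. ☐

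For a matrix $X$, let $y=\|X^\circ\|_{\rm F}/R$. Let $w(X)\in[-1,1]$ be the cosine of the angle between $X^\circ$ and $P^\circ$, with $w(X)=0$ if $X^\circ=0$. Then
$$p_P(X)=\frac{c\,(1-y\,w(X))}{1+3\theta},\qquad q(X)\ge c(y-1). \tag{5}$$
We have $\mathbb EP^\circ=0$ and $N\|P^\circ\|_{\rm F}^2=s(N-s)\ge sd$. So for fixed $X$, Lemma 3.1 gives
$$\mathbb Ew(X)=0,\qquad\Pr[|w(X)|>\theta]\le2e^{-\theta^2sd/32}. \tag{6}$$

Let $Q(X)$ be the maximizer in the definition of $h(X)$. It is the Euclidean projection of a fixed multiple of $X$ onto $\mathcal Q$. It is therefore unique, continuous in $X$, and independent of $P$.

**Lemma 3.3.** *Suppose that $\operatorname{rank}(X)\le r$, $\langle Q(X),P\rangle>\alpha sd/N$, and $|w(X)|\le\theta$. Then $f_P=f_0$ on a neighborhood of $X$.*

*Proof.* By continuity, $Q(X')\in\mathcal Q_P$ for all $X'$ near $X$. Hence $h_P=h$ near $X$, and it remains to show that $p_P(X)<\max\{h(X),q(X)\}$.

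The top left block of $X$ has a kernel of dimension at least $d$. The projector $Q$ onto a $d$-dimensional subspace of this kernel lies in $\mathcal Q$ and has $\langle Q,X\rangle=0$. Therefore $h(X)\ge(1-\theta/5)c$.

Next, $1+\theta y\le(1+2\theta)\max\{1,y-1\}$ for all $y\ge0$, and $(1+2\theta)/(1+3\theta)\le1-\theta/4$. By (5),
$$p_P(X)\le(1-\theta/4)\,c\max\{1,y-1\}<\max\{h(X),q(X)\}.\qquad ☐$$

### 3.3. Counting Queries

**Theorem 3.4.** *Let $N$ be admissible and $d=N-r$.*

1. *If $\delta\in(0,1)$ and $\epsilon\le(1-\delta)\gamma_N$, then $T_r(\epsilon)+1\ge\frac15\exp(\delta^2sd/3200)$.*
2. *If $\epsilon\le\gamma_N/55$, then $T_r(\epsilon)\ge\frac1{11}\big(\gamma_N/(55\epsilon)\big)^{sd/2}$.*

*Both bounds hold for every local oracle, on instances with a unique minimizer.*

*Proof.* Consider an algorithm with query budget $T$, and fix its random choices. Run it on $f_0$, obtaining queries $X_1,\dots,X_T$ and an output $\widehat X$. None of these depends on $P$. If every $X_i$ satisfies the hypotheses of Lemma 3.3, then by induction the run on $f_P$ is identical.

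We bound the probability over $P$ that the run on $f_P$ succeeds. The bound then holds after averaging over the algorithm's random choices. By Lemma 3.2, this average is at least $2/3$ for a correct algorithm.

For part 1, take $\alpha=1-\delta/2$ and $\theta=\delta/10$, and let $\kappa=\exp(-\delta^2sd/3200)$. We have $(\alpha e^{1-\alpha})^{sd/2}\le e^{-\delta^2sd/16}\le\kappa$. By Lemma 3.1 and (6), each query violates the hypotheses of Lemma 3.3 with probability at most $3\kappa$.

Moreover, $|w(\widehat X)|\le\theta$ except with probability $2\kappa$. In that event, apply (4) and (5), separating the cases $y\le2$ and $y>2$. This gives
$$F_P(\widehat X)\ge c\,\frac{1-2\theta}{1+3\theta}\ge(1-\delta/2)^2\gamma>\epsilon .$$
Hence $2/3\le3(T+1)\kappa$, which proves part 1.

For part 2, take $\alpha=20\epsilon/\gamma$ and $\theta=1$, so that $c=20\epsilon$. The condition $|w(X_i)|\le\theta$ now always holds. Each query therefore violates the hypotheses of Lemma 3.3 with probability at most $(e\alpha)^{sd/2}\le(55\epsilon/\gamma)^{sd/2}$.

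Markov's inequality for $1+w(\widehat X)$ gives $\Pr[w(\widehat X)>3/4]\le4/7$. If $w(\widehat X)\le3/4$, then (4) and (5) give
$$F_P(\widehat X)\ge c\max\Big\{\frac14-\frac{3y}{16},\ y-1\Big\}\ge\frac c{19}>\epsilon .$$
Hence $2/3\le4/7+T(55\epsilon/\gamma)^{sd/2}$, which proves part 2. ☐

## 4. Matching the Exponent

Exhaustive search over matrices of rank $s$ takes a number of queries exponential in $s(m+n)$. We now use subgradients to remove the dimensions from the exponent.

Write $Z=(U,V)\in\mathbb R^{m\times s}\times\mathbb R^{n\times s}$, with $\|Z\|^2=\|U\|_{\rm F}^2+\|V\|_{\rm F}^2$. Let
$$\mathcal B=\{Z:\|Z\|^2\le2\tau\},\qquad\Phi(Z)=f(UV^\top)+\frac\lambda2\|Z\|^2 .$$
Since $\|UV^\top\|_*\le\frac12\|Z\|^2$, we have $\Phi(Z)\ge F(UV^\top)$. Splitting the singular values of $X_{\rm opt}$ evenly between two factors gives a point of $\mathcal B$ at which $\Phi$ equals $F(X_{\rm opt})$.

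For a finite nonempty set $A\subseteq\mathcal B$, let $Z$ be uniform on $A$, with mean $\bar Z=(\bar U,\bar V)$. Define
$$b_A=\tfrac12\mathbb E\|Z-\bar Z\|^2\le\tau,\qquad C_A=\mathbb E[UV^\top]-\bar U\bar V^\top .$$

The next lemma finds a large subset on which $C_A$ is small. The idea of spending entropy to reduce correlations comes from the reweighting theorem of Barak et al. (2017) and the measure decompositions of Eldan (2018). In our version, the regularizer pays for part of the remaining correlation.

**Lemma 4.1.** *For $\xi>0$, let*
$$\Psi(b)=\frac{6sG^2\tau}{\xi+\lambda\tau}\int_0^b\frac{dx}{\xi+\lambda x}.$$
*Every finite nonempty $S\subseteq\mathcal B$ has a subset $A$ with $|A|\ge e^{-\Psi(\tau)}|S|$ and $G\|C_A\|_{\rm F}\le\xi+\lambda b_A$.*

*Proof.* Choose a nonempty $A\subseteq S$ maximizing $\ln|A|-\Psi(b_A)$. Comparison with $S$ gives the size bound. Write $b=b_A$, and suppose for contradiction that $G\|C_A\|_{\rm F}>\xi+\lambda b$.

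Let $\Sigma$ be the covariance matrix of $Z$, viewed as a vector. Its trace is $2b$. Let $\sigma^2$ be its largest eigenvalue. The matrix $C_A$ is the sum over $j\le s$ of the cross-covariance of the $j$th columns of $U$ and $V$. These $s$ matrices and their transposes occupy disjoint blocks of $\Sigma$. Hence $\|C_A\|_{\rm F}^2\le\frac s2\|\Sigma\|_{\rm F}^2\le s\sigma^2b$. Since $b\le\tau$,
$$\sigma^2>\frac{(\xi+\lambda b)^2}{sG^2b}\ge\frac6{\Psi'(b)} .$$

Let $x$ be the coordinate of $(Z-\bar Z)/\sigma$ along a top unit eigenvector of $\Sigma$, and let $J$ be the integer nearest to $x$. Partition $A$ into classes $A_j$ according to $J$, with proportions $\pi_j$. The variance of $x$ is $1$ on $A$ and at most $1/4$ on each class. The law of total variance gives $\sum_j\pi_jb_{A_j}\le b-3\sigma^2/8$. As $\Psi$ is increasing and concave,
$$\sum_j\pi_j\Psi(b_{A_j})\le\Psi(b)-\frac38\sigma^2\Psi'(b)<\Psi(b)-\frac94 .$$

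On the other hand, $\mathbb E|J|\le3/2$. Gibbs' inequality, applied with the distribution $2^{-|j|}/3$ on the integers, bounds the entropy of $J$ by $\ln3+\frac32\ln2<\frac94$. So $\sum_j\pi_j\ln|A_j|>\ln|A|-\frac94$. Some class $A_j$ therefore has a larger objective value than $A$, a contradiction. ☐

**Theorem 4.2.** *There is an absolute constant $C$ such that, if $r^*\ge1$, a deterministic rank-$s$ algorithm reaches accuracy $\epsilon$ with at most $m\,L^{Csr^*}$ queries.*

*Proof.* The hypothesis gives $\lambda\le G$ and $\epsilon\le G\tau/2$. Set $\xi=\epsilon/3$. The function $\Phi$ is $2G\sqrt{2\tau}$-Lipschitz on $\mathcal B$. The standard volume bound gives a net $S_0\subseteq\mathcal B$, independent of $f$, with
$$|S_0|\le(1+8G\tau/\xi)^{s(m+n)},$$
that contains a point $Z_0$ with $\Phi(Z_0)\le F(X_{\rm opt})+\xi$.

Start with $S=S_0$, and repeat the following until $S$ is empty. Take $A\subseteq S$ from Lemma 4.1, query $X=\bar U\bar V^\top$, and let $g$ be the subgradient returned. Define
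$$\ell(Z)=\langle g,UV^\top-X\rangle+\frac\lambda2\big(\|Z\|^2-\|\bar Z\|^2\big),$$
and delete from $S$ every $Z$ with $\ell(Z)\ge-2\xi$. At the end, output the query with the smallest value of $F$.

Convexity of $f$ gives $\ell(Z)\le\Phi(Z)-\Phi(\bar Z)$. In the round that deletes $Z_0$, we therefore have
$$F(X)\le\Phi(\bar Z)\le\Phi(Z_0)+2\xi\le F(X_{\rm opt})+\epsilon .$$

It remains to count rounds. The mean of $\ell$ over $A$ is $\langle g,C_A\rangle+\lambda b_A\ge-\xi$, and $\ell\le3G\tau$ on $\mathcal B$. So each round deletes a fraction at least $\xi/(3G\tau+2\xi)\ge\xi/(4G\tau)$ of $A$. The number of rounds is at most
$$1+\frac{12G\tau}\epsilon\,s(m+n)\ln\Big(1+\frac{24G\tau}\epsilon\Big)\,e^{\Psi(\tau)} .$$
With $u=\lambda\tau/\epsilon$, direct substitution gives
$$\frac{\Psi(\tau)}{sr^*\ln L}=\frac{54(2+u)^2\ln(1+3u)}{3u(1+3u)\ln(2+u)} ,$$
read as a limit at $u=0$. This function is continuous on $[0,\infty)$ and tends to $6$, so it is bounded. Finally, $G\tau/\epsilon=L\sqrt{r^*}$, so the remaining factors are at most $m\,L^{O(sr^*)}$. ☐

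## 5. Application: Choosing the Rank Bound

**Theorem 5.1.** *For every $\delta\in(0,1)$ there are constants $c_\delta,r_\delta>0$ such that the following hold.*

1. *If $r\ge(1+\delta)r^*$, then $T_r(\epsilon)\le\lceil16G^2\Delta^2/(\delta\epsilon)^2\rceil$.*
2. *If $s\le r\le(1-\delta)r^*$, $r^*\ge r_\delta$, and $n\ge2r^*$, then*
$$L^{c_\delta sr^*}\le T_r(\epsilon)\le m\,L^{Csr^*}.$$

*Proof.* For part 1, Lemma 2.1 gives $\epsilon_r\le\epsilon/\sqrt{1+\delta}\le(1-\delta/4)\epsilon$. Apply Theorem 2.3 with $k=n$. The algorithm is then deterministic, and we output its best query.

In part 2, the upper bound is Theorem 4.2. For the lower bound, note that $T_r$ is nonincreasing in $r$. We may therefore assume that $\delta\le1/2$ and $r=\lfloor(1-\delta)r^*\rfloor\ge r^*/4$.

In the notation of Lemma 2.1, $\rho\le\sqrt{1-\delta}\le1-\delta/2$, so $x_*\ge\delta r^*/16$. Choose $r_\delta$ large enough that $x_*\ge8/\delta$. Since $G/\sqrt r\ge(1+\delta/2)(\lambda+2\epsilon/\tau)$, the lemma supplies an admissible $N$ with $d\ge\delta r^*/32$ and
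$$\gamma_N\ge\Big(1-\frac\delta8\Big)\Big(1+\frac{\delta L}4\Big)\epsilon\ge\Big(1+\frac{\delta L}8\Big)\epsilon .$$
The last step uses $1+\delta L/4\le L$.

If $L\ge(440/\delta)^2$, then $\gamma_N/(55\epsilon)\ge\sqrt L$. Part 2 of Theorem 3.4 gives $T_r(\epsilon)\ge L^{sd/4}/11$.

Otherwise $\ln L\le2\ln(440/\delta)$. Since $L\ge2$, we have $\epsilon\le(1-\delta/5)\gamma_N$. Part 1 of Theorem 3.4 gives $T_r(\epsilon)+1\ge\frac15\exp(\delta^2sd/80000)$.

In both cases the claim follows once $r_\delta$ is large enough. ☐

When the dimensions are fixed and $\epsilon\to0$, the transition can be located at a single integer.

**Theorem 5.2.** *Fix $m,n,G,\Delta,\lambda,s,r$. If $r\ge n_0$, then $T_r(\epsilon)=O(\log(1/\epsilon))$. If $r<n_0$, then $T_r(\epsilon)=\Omega(\epsilon^{-s(n_0-r)/2})$.*

*Proof.* The second claim is part 2 of Theorem 3.4 with $N=n_0$.

For the first claim, $\epsilon_r=0$. Run the center of gravity method, starting from the Frobenius ball of radius $\Delta$. At the current centroid $M$, query $X=\mathrm{Round}(M)$, obtain a subgradient $g$, and pick $H\in\partial\|M\|_*$. By (2), every $X'$ with $\langle g+\lambda H,X'-M\rangle\ge0$ has $F(X')\ge F(X)$. Discard all such points.

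A halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume (Grünbaum, 1960). Since $F$ is $(G+\lambda\sqrt n)$-Lipschitz, the initial ball contains a copy of itself, scaled by $\epsilon/(2\Delta(G+\lambda\sqrt n))$, that consists of $\epsilon$-optimal points. After $O(\log(1/\epsilon))$ steps, one of these points has been discarded. The query made in that step is $\epsilon$-optimal. ☐

**Role of $r$.** The truncated SSGD method of Avron et al. (2012) is a rank-$r$ algorithm, whatever its step sizes and probing matrices, provided that its starting point uses no side information about $f$. So for general convex losses, the convergence guarantee for their untruncated method cannot be extended under the sole hypothesis $r\ge\operatorname{rank}(X_{\rm opt})$.

For a concrete case, take $m=n=200$, $G=\Delta=1$, $\lambda=10^{-2}$, $s=1$, and $\epsilon=10^{-4}$. Without a rank cap, Theorem 2.3 guarantees this accuracy after $10^8$ subgradients. With the cap $r=100$, we have $\gamma_{200}>0.044$, and Theorem 3.4 shows that at least $8^{50}/11>10^{44}$ queries are needed.

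**Entrywise losses.** Suppose that $f(X)=\sum_{ij}f_{ij}(X_{ij})$, as in matrix completion. A subgradient at any matrix can then be assembled from $\lceil n/r\rceil$ queries of rank at most $r$, each of which keeps $r$ columns and zeroes the rest. This class has no exponential query barrier, and our results do not conflict with the experiments of Avron et al. They show that an explanation of those experiments must use more than convexity, Lipschitz continuity, and the low rank of the optimum.

**Memory.** The lower bound allows unlimited memory. Rounded-SSGD stores an auxiliary matrix whose rank may exceed $r$. We do not determine the best error attainable when only a rank-$r$ factorization may be stored.
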